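# Incompleteness Relative to Differential Equations, and Its Repair, for Anonymous Distributed Hybrid Systems with Polynomial Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calculi of quantified differential dynamic logic (QdL) and its temporal extension QdTL have been stated to be complete relative to quantified differential equations. We show that this fails when agents can be compared only for equality, function symbols take only agents as arguments, programs are injective, and differential equations are polynomial. The cause is a locality theorem: on a network without identifiers or pointers to neighbors, such equations detect only first-order properties. We give two valid air traffic properties that remain unprovable with an oracle for all these equations. When uncountable domains are admitted, as in the published semantics, no recursively enumerable set of valid axioms closes the gap. We then show that a standard calculus with one additional rule, which gives names to agents, is sound and relatively complete for the fragment with the temporal modalities $[\alpha]\Box$ and $\langle\alpha\rangle\Diamond$. Over finite domains, exactly one axiom is missing: all aircraft can be given distinct flight levels.

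## 1 Introduction

A traffic protocol has to be correct however many cars or aircraft take part in it. Distributed hybrid systems model such protocols by combining continuous motion and discrete control with a population that can change. Platzer's logic QdL [14, 15] reasons about all populations in one proof. Hou's logic QdTL [8] adds temporal operators, which speak about the intermediate states of a run.

Neither logic has an effective complete calculus, so their foundation is a relative completeness theorem. It says that every valid formula can be proved from valid formulas of FOQD, the first-order logic of quantified differential equations; see [14, 15] and [8, Theorem 2]. On this account, verifying a distributed hybrid system needs no principles beyond those needed for its continuous dynamics.

In this paper, we show that a further principle is needed. Agents in these logics are *anonymous*: the only built-in relation between them is equality. A polynomial differential equation moves indistinguishable agents in the same way. A loop can pick agents one after another, and so it can count them or follow a path through them. This difference limits what can be proved, even when loop invariants may themselves contain loops.

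We work in the language of Section 3, where function symbols have agent arguments, programs are injective, and differential equations are polynomial. It contains the case study of [8]. Our contributions for this language are as follows:

- We prove a locality theorem for FOQD and a larger fragment. It implies that FOQD cannot express all QdL formulas.
- We refute relative completeness with two explicit formulas. One is a liveness property of finitely many aircraft. The other asserts that a safety bound has an optimal value.
- We prove that no recursively enumerable set of valid axioms restores completeness if domains of arbitrary infinite size are admitted. The same holds for a broad class of proof rules.
- We restore completeness for the fragment considered in [8, Theorem 2] with a naming rule. Over finite domains, we identify a single axiom that is necessary and sufficient.

The reduction of this fragment of QdTL to QdL in [8] is not affected.

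## 2 Related Work

Differential dynamic logic dL is complete relative to differential equations [13] and also relative to discrete dynamics [16]. Later work removes the oracle for invariants [17] and treats nested temporal operators [10]. These results concern systems of fixed dimension.

Brieger, Mitsch, and Platzer [3] prove relative completeness for communicating hybrid programs, and cite the QdL theorem as its counterpart for unboundedly many agents. The proof of that theorem expresses every formula in FOQD [15, Lemma 8.6]. We show that this is impossible for anonymous agents. It becomes possible if agents are identified with natural numbers that formulas can use (Lemma 3).

Cook [4] and Harel [6] introduced the method behind our positive results. Wand [20] showed that Hoare logic can be incomplete when its assertion language is too weak. Proposition 1 is of that kind. Theorems 2 and 3 need different arguments, because a proof in dynamic logic may use arbitrary modal assertions. Our naming rule is related to auxiliary variables [12].

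The impossibility of breaking symmetry in anonymous networks goes back to Angluin [2]. Our locality proof combines computation on types [1], the separation of a network from its numerical data [5], and quotients of coupled differential equations [19]. The model for Theorem 2(a) resembles Fraenkel's permutation model [9]. To our knowledge, the failure of relative completeness for QdL and QdTL has not been reported before.

## 3 Syntax of Quantified Differential Temporal Dynamic Logic

### 3.1 Quantified Hybrid Programs

There is a sort $A$ of agents and a sort $\mathbb R$. For every $d\ge0$, there are countably infinitely many function symbols of each of the types $A^d\to\mathbb R$ and $A^d\to A$. Nullary symbols are *variables*, which may be both quantified and assigned. Terms are built from function symbols and $0,1,+,-,\cdot$. The equation $\mathsf E(i)=1$ says that agent $i$ currently exists.

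Programs have the following grammar, where $\chi$ is first-order:

$$\alpha,\beta::=\forall\boldsymbol i\ f(\boldsymbol s):=\theta\ \mid\ x:=*\ \mid\ \mathcal D\,\&\,\chi\ \mid\ ?\chi\ \mid\ \alpha\cup\beta\ \mid\ \alpha;\beta\ \mid\ \alpha^*$$

Here $\mathcal D$ is a finite list of equations $\forall\boldsymbol i\ f(\boldsymbol s)'=\theta$ for distinct real-valued symbols $f$. The choice $x:=*$ is written $\forall j\ x:=j$ in [8]. We call it an *agent choice* if $x$ has sort $A$. We adopt three conventions.

1. Programs are *injective*: $\boldsymbol i$ is a possibly empty list of agent variables, each of which is a component of $\boldsymbol s$. The rules of [8] and the syntax of [15] also assume injectivity.
2. Conditional terms with first-order conditions may occur on the right of assignments, but not in differential equations. Inside formulas they are abbreviations.
3. The symbol $\mathsf E$ is written only by unquantified assignments.

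Differential equations are thus polynomial in the evolving values. An uninterpreted function of an evolving real, or a conditional right-hand side, can break symmetry by destroying uniqueness of solutions. We make no claim about such extensions.

### 3.2 Formulas

$$\phi,\psi::=\theta_1=\theta_2\ \mid\ \theta_1\ge\theta_2\ \mid\ \neg\phi\ \mid\ \phi\wedge\psi\ \mid\ \forall x\,\phi\ \mid\ [\alpha]\phi\ \mid\ [\alpha]\Box\phi$$

The order applies only to reals. We define $\exists x$, $\langle\alpha\rangle$, and $\langle\alpha\rangle\Diamond$ by duality. This is the homogeneous fragment for which completeness is stated in [8]. Formulas without $\Box$ form QdL. FOQD consists of the QdL formulas whose programs all have the form $\mathcal D\,\&\,\chi$.

**Definition 1 (Simple Formula).** A formula is *simple* if no loop in it contains an agent choice or an assignment with a conditional term.

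All FOQD formulas, all loop-free formulas, and all formulas without agents are simple. Our negative results allow all valid simple formulas as an oracle. Our positive results use only FOQD.

## 4 Semantics of Quantified Differential Temporal Dynamic Logic

### 4.1 Programs and Formulas

An *interpretation* consists of a nonempty domain of agents and a function for each symbol. A *state* is an interpretation with an infinite domain in which $\mathsf E$ is nonzero at only finitely many agents. A formula is *valid* if it is true in all states. Some restriction on $\mathsf E$ is needed for the axiom $\exists n\ \mathsf E(n)=0$ of [8]. We indicate which results are independent of our choice.

The transition relation $\rho(\alpha)$ on interpretations is the usual one [8, Definition 4]. Assignments change all addressed positions at once. A transition of $\mathcal D\,\&\,\chi$ follows a flow of some duration $r\ge0$. Along the flow, every addressed value satisfies its equation, all other values are constant, and $\chi$ holds. Programs never change the domain.

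The relation $\nu(\alpha)$ connects an interpretation to those visited by $\alpha$. Writing $;$ for relational composition and $\mathcal A$ for an assignment or a choice, we put

$$\begin{aligned}
\nu(?\chi)&=\mathrm{Id},&\nu(\alpha\cup\beta)&=\nu(\alpha)\cup\nu(\beta),\\
\nu(\mathcal A)&=\mathrm{Id}\cup\rho(\mathcal A),&\nu(\alpha;\beta)&=\nu(\alpha)\cup(\rho(\alpha);\nu(\beta)),\\
\nu(\mathcal D\,\&\,\chi)&=\rho(\mathcal D\,\&\,\chi),&\nu(\alpha^*)&=\rho(\alpha^*);\nu(\alpha).
\end{aligned}$$

Then $[\alpha]\phi$ requires $\phi$ at all $\rho(\alpha)$-successors, and $[\alpha]\Box\phi$ requires it at all $\nu(\alpha)$-successors. This validates the temporal rules of [8]. It agrees with the trace semantics there unless an evolution is started outside its domain. None of our counterexamples contains an evolution.

### 4.2 Locality

A *network* $\mathcal G$ is a structure for a fixed finite relational vocabulary whose universe is the set of agents. The type $\mathrm{tp}_q(\boldsymbol a)$ is the set of first-order formulas of quantifier rank at most $q$ that the tuple $\boldsymbol a$ satisfies in $\mathcal G$. For each rank and tuple length there are finitely many types, and each is defined by one formula [11].

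**Definition 2 (Table).** Let $\Sigma$ be a finite set of symbols. A *table* $T$ of shape $(q,\ell)$ has one entry for each $d$-ary $f\in\Sigma$ and each $q$-type of $(\ell+d)$-tuples. The entry is a real number if $f$ is real-valued, and an index in $\{1,\dots,\ell+d\}$ otherwise.

Let $\boldsymbol a$ be an $\ell$-tuple of agents. An interpretation *matches* $(T,\boldsymbol a)$ over $\mathcal G$ if each value $f(\boldsymbol e)$, for $f\in\Sigma$, is given by the entry at $\mathrm{tp}_q(\boldsymbol a\boldsymbol e)$. An index selects a component of $\boldsymbol a\boldsymbol e$. An interpretation is *tabular over* $\mathcal G$ if, for every finite $\Sigma$, it matches some such pair.

For example, store the relations of $\mathcal G$ as $0/1$-valued functions and make every other symbol constant. The result is tabular.

**Theorem 1 (Locality).**

(a) *Every program leads from interpretations tabular over $\mathcal G$ only to interpretations tabular over $\mathcal G$.*

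(b) *For every simple formula $\psi$ over $\Sigma$ and every shape, there is a rank $q'$ with the following property. In an interpretation matching $(T,\boldsymbol a)$ of that shape, over any network, the truth of $\psi$ depends only on $T$ and $\mathrm{tp}_{q'}(\boldsymbol a)$.*

Let $c(i,j)=1$ denote a link from $i$ to $j$. Connectivity is expressed by

$$\forall n\,\forall j\ \langle(m:=*;\ ?c(n,m)=1;\ n:=m)^*\rangle\ n=j.$$

**Corollary 1.** *No simple formula is equivalent to this formula, either over states or over finite domains.*

Indeed, no first-order formula distinguishes one undirected two-way infinite path from two. A formula of fixed rank also cannot distinguish one sufficiently long cycle from two. Both facts remain true with one marked vertex [11].

## 5 Temporal Properties in Distributed Air Traffic Control

**Flight levels.** A controller repeatedly selects an aircraft $n$ and gives it the next flight level $z(n)$:

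$$\mathit{assign}\equiv n:=*;\ ?\mathsf E(n)=1;\ k:=k+1;\ z(n):=k.$$

It can separate all existing aircraft:

$$\langle\mathit{assign}^*\rangle\Diamond\ \forall i,j\ \big(\mathsf E(i)=1\wedge\mathsf E(j)=1\wedge z(i)=z(j)\to i=j\big).\tag{1}$$

This is valid, since the controller can select each existing aircraft once.

**Relayed estimates.** A message travels along links. Each relay appends a binary digit $b(n)$ to an estimate $y/h$. Here every agent may serve as a relay, regardless of $\mathsf E$.

$$\begin{aligned}
\mathit{relay}&\equiv m:=*;\ ?(c(n,m)=1\wedge b(n)^2=b(n));\ h:=2h;\ y:=2y+b(n);\ n:=m,\\
\mathit{Safe}(p)&\equiv[y:=0;\ h:=1]\,[\mathit{relay}^*]\Box\ y\le p\cdot h,\\
\mathit{Best}(r)&\equiv\forall p\ (\mathit{Safe}(p)\leftrightarrow r\le p).
\end{aligned}$$

The visited values of $y/h$ form a nonempty subset of $[0,1]$, and $\mathit{Best}(r)$ says that $r$ is their supremum. Hence the existence of an optimal safety bound is valid:

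$$\exists r\ \mathit{Best}(r).\tag{2}$$

**Counting.** A tower counts aircraft as they appear and disappear:

$$\begin{aligned}
\mathit{enter}&\equiv n:=*;\ ?\mathsf E(n)=0;\ \mathsf E(n):=1;\ k:=k+1,\\
\mathit{leave}&\equiv n:=*;\ ?\mathsf E(n)=1;\ \mathsf E(n):=0;\ k:=k-1.
\end{aligned}$$

Its counter is never negative:

$$k=0\wedge\forall i\ \mathsf E(i)=0\ \to\ [(\mathit{enter}\cup\mathit{leave})^*]\Box\ k\ge0.\tag{3}$$

**Proposition 1.** *No simple formula follows from the precondition of (3), is preserved by $\mathit{enter}\cup\mathit{leave}$, and implies $k\ge0$.*

## 6 Proof Calculus for Temporal Properties

### 6.1 Proof Rules

The base calculus $\mathcal B$ has propositional tautologies, modus ponens, bijective renaming of symbols other than $\mathsf E$, and the following standard schemata.

**Non-temporal axioms.**

$$\begin{gathered}
[?\chi]\phi\leftrightarrow(\chi\to\phi),\qquad[x:=*]\phi\leftrightarrow\forall x\,\phi,\\
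[\alpha\cup\beta]\phi\leftrightarrow[\alpha]\phi\wedge[\beta]\phi,\qquad[\alpha;\beta]\phi\leftrightarrow[\alpha][\beta]\phi,\\
(\mathrm K)\ \ [\alpha](\phi\to\psi)\to([\alpha]\phi\to[\alpha]\psi),\qquad(\mathrm V)\ \ \phi\to[\alpha]\phi.
\end{gathered}$$

In V, the program $\alpha$ writes no symbol of $\phi$.

**Temporal axioms.**

$$\begin{aligned}
[?\chi]\Box\phi&\leftrightarrow\phi,&[\alpha\cup\beta]\Box\phi&\leftrightarrow[\alpha]\Box\phi\wedge[\beta]\Box\phi,\\
[\mathcal A]\Box\phi&\leftrightarrow\phi\wedge[\mathcal A]\phi,&[\alpha;\beta]\Box\phi&\leftrightarrow[\alpha]\Box\phi\wedge[\alpha][\beta]\Box\phi,\\
[\mathcal D\,\&\,\chi]\Box\phi&\leftrightarrow[\mathcal D\,\&\,\chi]\phi,&[\alpha^*]\Box\phi&\leftrightarrow[\alpha^*][\alpha]\Box\phi.
\end{aligned}$$

**Rules.**

$$(\mathrm G)\ \frac{\phi}{[\alpha]\phi}\qquad(\mathit{ind})\ \frac{\phi\to[\alpha]\phi}{\phi\to[\alpha^*]\phi}\qquad(:=)\ \frac{\phi\wedge D\to\psi_f^g}{\phi\to[\mathcal A]\psi\wedge\langle\mathcal A\rangle\psi}$$

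$$(\mathit{con})\ \frac{v>0\wedge\varphi(v)\to\langle\alpha\rangle\varphi(v-1)}{\exists v\,\varphi(v)\to\langle\alpha^*\rangle\exists v\,(v\le0\wedge\varphi(v))}$$

In *con*, the variable $v$ does not occur in $\alpha$. In $(:=)$, the program $\mathcal A$ is an assignment to $f$, and $g$ is fresh. The first-order formula $D$ says that $g$ is the function that $\mathcal A$ gives to $f$. The formula $\psi_f^g$ has $g$ in place of $f$ throughout.

**The extended calculus.** For our counterexamples we use a larger calculus $\mathcal H$. It contains $\mathcal B$ and all sound instances of the rules in [8, Fig. 2], including the inherited QdL rules. We take the quantifier rules in their ordinary eigenvariable form, in place of the free variables and Skolem terms used there for proof search. Real arithmetic is supplied by the oracle. We also add the infinitary rule that infers $\phi\to[\alpha^*]\psi$ from all formulas $\phi\to[\alpha]^N\psi$, $N\in\mathbb N$.

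### 6.2 Incompleteness

**Theorem 2 (Incompleteness).** *With all valid simple formulas as additional axioms,*

(a) *$\mathcal H$ does not derive the valid formula (1), and*

(b) *$\mathcal H$ does not derive the valid formula (2).*

*Both statements remain true if only countable domains are admitted.*

Thus [8, Theorem 2] fails for the language of Section 3. Both formulas have provably equivalent QdL forms, so the inherited QdL calculus is incomplete as well.

One might hope to add the missing facts as axioms. To rule this out, call a set of interpretations with a common domain *closed* if no program leads out of it.

**Definition 3 (State-Based Rule).** A rule instance is *state-based* if its conclusion holds throughout every closed set of states throughout which its premises hold.

Every valid axiom is state-based. So are all rules of $\mathcal B$.

**Theorem 3 (No Repair by Axioms).** *Admit domains of arbitrary infinite cardinality. For every recursively enumerable set of finitary state-based rule instances, some valid formula is not derivable by these rules from the valid simple formulas. It can be chosen without differential equations.*

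Theorems 2(b) and 3 do not depend on our convention for $\mathsf E$. Their proofs also apply if $\mathsf E$ is an unrestricted function symbol.

### 6.3 Soundness and Completeness

An effective repair therefore needs a rule that is not state-based. We use

$$(\mathit{name})\quad\frac{\Gamma\to\phi}{\phi}\qquad\text{where no symbol of }\Gamma\text{ occurs in }\phi.$$

Here $\Gamma$ is one of two first-order sentences:

- $\Gamma_0$ says that $\mathit{id}:A\to\mathbb R$ is injective.
- $\Gamma_1$ says that $\mathit{pair}:A^2\to A$ and $\mathit{next}:A\to A$ are injective and have disjoint ranges.

The names exist only in the proof. The verified program does not use them.

**Theorem 4 (Soundness and Relative Completeness).** *A formula of Section 3 is valid if and only if it is derivable from valid FOQD formulas in $\mathcal B$ with the naming rule for $\Gamma_1$. If only countable domains are admitted, the same holds with $\Gamma_0$.*

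The proof for $\Gamma_1$ uses infinite chains of differential equations, whose solutions are not unique. The coding for $\Gamma_0$ needs only an ordinary differential equation that defines $\mathbb N$.

## 7 Verification of the Distributed Air Traffic Control Properties

We illustrate naming over countable domains. Assume $\Gamma_0$. In FOQD, a real number can code a finite list of identifiers.

For (3), use the invariant that some list of $k$ distinct reals consists exactly of the identifiers of the existing aircraft. Entering adds an entry, and leaving removes one.

For (1), let $\varphi(v)$ say that there is a list of $v$ distinct identifiers of existing aircraft, and that the existing aircraft outside this list have distinct levels at most $k$. The list of all existing aircraft establishes $\exists v\,\varphi(v)$. Assigning a level to the last listed aircraft establishes $\varphi(v-1)$, and $\varphi(0)$ is the goal.

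For (2), lists of identifiers describe finite relay paths. The set of visited estimates is then definable in FOQD, so the oracle supplies its supremum.

In each case, the naming rule discharges $\Gamma_0$ at the end.

## 8 Finite Fleets

Suppose now that the domain itself is an arbitrary nonempty finite set, and that $\mathsf E$ is an ordinary symbol. Validity and the oracle refer to these interpretations. Formula (1) becomes

$$\langle(n:=*;\ k:=k+1;\ z(n):=k)^*\rangle\Diamond\ \forall i,j\ (z(i)=z(j)\to i=j).\tag{4}$$

In this setting it is the only obstruction to completeness.

**Theorem 5 (The Missing Axiom).** *Over finite domains:*

(a) *$\mathcal B$ does not derive (4) from the valid simple formulas.*

(b) *An extension of $\mathcal B$ is complete relative to FOQD if and only if it derives (4) from the valid FOQD formulas.*

(c) *Every formula is equivalent to one without differential equations.*

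By (c) and Corollary 1, the discrete fragment is strictly more expressive than FOQD over finite domains. For dL, the two corresponding fragments are equally expressive [16].

## 9 Conclusions and Future Work

For anonymous agents with polynomial dynamics, the calculi of QdL and QdTL are not complete relative to quantified differential equations. They lack a way to distinguish agents. Over finite domains, one axiom supplies it. Over arbitrary infinite domains, no effective set of axioms does, but one naming rule suffices.

We have not determined whether every valid formula $\phi\to[\alpha]\Box\psi$ with first-order $\phi,\psi$ is derivable without naming. Proposition 1 shows only that simple invariants do not suffice. Our completeness theorem also leaves out the alternating modalities $[\alpha]\Diamond$ and $\langle\alpha\rangle\Box$.

## A Proof of Locality

We use two elementary facts about types.

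- The $q$-type of a tuple determines the $q$-type of every tuple formed from its components.
- The type $\mathrm{tp}_{q+d}(\boldsymbol a)$ determines which types $\mathrm{tp}_q(\boldsymbol a\boldsymbol e)$ are realized by $d$-tuples $\boldsymbol e$.

**Proof of Theorem 1.** Suppose that an interpretation matches $(T,\boldsymbol a)$ of shape $(q,\ell)$. Every rank chosen below depends only on the shape and the syntax, and not on the entries of $T$.

*Step 1: Terms.* Give the variables $\boldsymbol i$ values among the components of a tuple $\boldsymbol e$. By induction, an agent term without conditionals denotes a component of $\boldsymbol a\boldsymbol e$. Its index depends only on $\mathrm{tp}_q(\boldsymbol a\boldsymbol e)$ and the agent-valued entries of $T$.

A real term without conditionals is therefore a polynomial in values $g(\boldsymbol e')$, where $\boldsymbol e'$ consists of components of $\boldsymbol a\boldsymbol e$. The same data determine this polynomial and the indices of these components.

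*Step 2: First-order formulas and choices.* We prove (b) for first-order formulas by induction, for all shapes at once. Step 1 handles atoms, and Boolean connectives are immediate.

Changing a real variable only changes its table entries. Changing an agent variable to $e$ gives an interpretation matching $(T^+,\boldsymbol ae)$, where $T^+$ has shape $(q,\ell+1)$ and depends only on $T$. If rank $q'$ suffices for the scope of an agent quantifier, then rank $q'+1$ suffices for the quantified formula. The same reasoning applies to $x:=*$.

*Step 3: Assignments.* Consider $\forall\boldsymbol i\ f(\boldsymbol s):=\theta$ and a position $\boldsymbol e$. By injectivity, the only possible values of $\boldsymbol i$ that address $\boldsymbol e$ can be read from its components. By Step 1, $T$ and $\mathrm{tp}_q(\boldsymbol a\boldsymbol e)$ determine whether $\boldsymbol e$ is addressed and what its new value is. So the result matches $(T',\boldsymbol a)$, where $T'$ has the same shape and depends only on $T$.

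If $\theta$ has conditionals, apply Step 2 to their conditions, with $\boldsymbol a\boldsymbol e$ in place of $\boldsymbol a$. The same conclusion holds with a larger rank in the shape of $T'$.

*Step 4: Differential equations.* First ignore the evolution domain. Agent-valued symbols are constant along a flow. Assign derivative zero to every position that is not addressed. By Step 1, the derivative of $f(\boldsymbol e)$ is then a polynomial in values at tuples formed from $\boldsymbol a\boldsymbol e$.

For each $\boldsymbol e$, the values at such tuples satisfy a finite closed polynomial system. By the Picard–Lindelöf theorem, there is at most one flow of each duration.

The same polynomials define a finite system for the real entries of $T$ at the types realized over $\boldsymbol a$. Let $T(t)$, $0\le t<t^*$, be its maximal solution, with all other entries held fixed. The interpretations matching $(T(t),\boldsymbol a)$, with symbols outside $\Sigma$ unchanged, form a flow. No flow has duration at least $t^*$: by uniqueness, it would keep the finitely many entries of $T(t)$ bounded as $t\to t^*$, contradicting maximality.

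Thus $T(t)$ describes all flows. It depends only on $T$ and $\mathrm{tp}_{q+d}(\boldsymbol a)$, where $d$ is the largest arity in $\Sigma$. By Step 2, a sufficiently high rank also determines the times at which the evolution domain holds.

Steps 2–4 prove (a), since each transition consists of finitely many atomic transitions.

*Step 5: Loops.* Let $\beta$ have no agent choices and no conditional assignments. Its atomic programs preserve both the shape and the tuple $\boldsymbol a$. Choose one rank $q'$ that suffices for its finitely many tests and differential equations. Once $\mathrm{tp}_{q'}(\boldsymbol a)$ is fixed, each atomic program induces a relation on tables that does not depend on the network. Unions, compositions, and iterations of these relations describe $\beta^*$.

*Step 6: Simple formulas.* Eliminate $\Box$ by the temporal axioms, and decompose $\cup$ and $;$ outside loops. Each remaining modality contains an atomic program or a loop as in Step 5. Continue the induction of Step 2. At a modality, take a rank that suffices both for its program and for its postcondition in the resulting shape. This proves (b). ∎

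**Proof of Proposition 1.** Suppose that $J$ is such an invariant. Let $\sigma_{N,K}$ be the state with domain $\mathbb N$ in which $\mathsf E$ is the indicator of $U_N=\{0,\dots,N-1\}$ and $k=K$. All other symbols are constantly the number $0$ or the agent $0$.

The state $\sigma_{N,N}$ is reachable from $\sigma_{0,0}$ by letting agent $0$ enter last. So it satisfies $J$.

Over the network $(\mathbb N,U_N)$, the state $\sigma_{N,K}$ matches a table of shape $(0,1)$ that depends only on $K$. Take $q'$ from Theorem 1. For $N>q'$, agent $0$ has the same $q'$-type in $(\mathbb N,U_N)$ and $(\mathbb N,U_{N+1})$. Hence $J$ holds in $\sigma_{N+1,N}$. From there, $N+1$ departures lead to $k=-1$, a contradiction. ∎

## B Proofs of Incompleteness

### B.1 The Rules

The rules of $\mathcal H$ fall into three groups.

1. Differential induction, the axiom $\exists n\ \mathsf E(n)=0$, and real arithmetic have simple conclusions. We replace their uses by the oracle.
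2. The axioms of $\mathcal B$, the propositional and instantiation rules, the program decomposition rules of [8], differential cuts, and the infinitary rule are sound at each single interpretation.
3. Modal generalization, *ind*, *con*, the eigenvariable rules, $(:=)$, and renaming also use their premises at other interpretations.

**Lemma 1.** *The rules of groups 2 and 3 preserve truth throughout any closed set of interpretations.*

*Proof.* This is immediate for group 2. Generalization, *ind*, and *con* need their premises only after runs of their program and changes of a variable. The eigenvariable rules need only a change of a variable, which is a choice $x:=*$.

For $(:=)$, assignments can make the fresh symbol $g$ satisfy $D$. The premise at the resulting interpretation gives the conclusion. A renaming of the finitely many symbols in a formula is realized by assignments $\forall\boldsymbol i\ g(\boldsymbol i):=f(\boldsymbol i)$, using fresh temporary symbols. None of these operations leaves a closed set. ∎

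### B.2 The Two Counterexamples

**Proof of Theorem 2(a).** Let $U\subseteq\mathbb N$ be infinite with infinite complement. Let $\mathcal C$ consist of the interpretations tabular over $(\mathbb N,U)$ in which $\mathsf E$ is nonzero at only finitely many agents outside $U$. By Theorem 1(a) and convention 3, $\mathcal C$ is closed.

We claim that every valid simple formula $\psi$ holds in each $\sigma\in\mathcal C$. Let $\sigma$ match $(T,\boldsymbol a)$ of shape $(q,\ell)$ on $\mathsf E$ and the symbols of $\psi$. By enlarging $\boldsymbol a$, we may assume that $\mathsf E$ vanishes outside $U\cup\boldsymbol a$. Take $q'\ge q+1$ as in Theorem 1(b).

Choose a finite $U'\subseteq U$ containing $U\cap\boldsymbol a$ and at least $q'$ further agents. Then $\boldsymbol a$ has the same $q'$-type in $(\mathbb N,U)$ and $(\mathbb N,U')$. Let $\sigma'$ match $(T,\boldsymbol a)$ over $(\mathbb N,U')$.

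If $e\notin U'\cup\boldsymbol a$, then the $q$-type of $\boldsymbol ae$ is also realized in $(\mathbb N,U)$ by an agent outside $U\cup\boldsymbol a$. Hence $\mathsf E(e)=0$ in $\sigma'$. So $\sigma'$ is a countable state and satisfies $\psi$. By Theorem 1(b), $\sigma$ satisfies $\psi$ too.

By Lemma 1, every derivable formula holds throughout $\mathcal C$. Now take $\sigma\in\mathcal C$ in which $\mathsf E$ is the indicator of $U$ and $z$ is constant. After any finite number of assignments, infinitely many members of $U$ still share a level. Thus (1) is false in $\sigma$. ∎

For $\xi\in[0,1]$, let $\mathcal R_\xi$ be the directed ray $0\to1\to\cdots$, with links $c$ and with labels $b$ that list a binary expansion of $\xi$. When $n$ is its first vertex, $\mathit{Safe}(p)$ holds exactly if $p\ge\xi$.

**Proof of Theorem 2(b).** Use networks with one binary and one unary relation. Fix a finite set of symbols, a shape, the agent-valued table entries, and a type of $\boldsymbol a$ of sufficiently high rank. By Theorem 1, a simple formula then defines a set of tuples of real table entries. Likewise, a differential equation defines the partial map $(T,t)\mapsto T(t)$ of Step 4.

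Expand the ordered real field by all these sets and by the graphs of all these maps. The language is countable. By the Löwenheim–Skolem theorem, there is a countable elementary substructure $\mathbb K$. Choose $\xi\in[0,1]\setminus\mathbb K$.

Let $\mathcal C$ consist of the states tabular over $\mathcal R_\xi$ whose real values all lie in $\mathbb K$. Define a *restricted semantics* on $\mathcal C$ by letting real quantifiers, real choices, and durations range over $\mathbb K$. Evolution domains are still checked at all real times. Restricted transitions stay in $\mathcal C$, because $\mathbb K$ is closed under polynomials and under the flow maps.

*Simple formulas keep their truth values.* Eliminate $\Box$ and use induction on formulas, with an inner induction on programs.

- The witnesses of a real existential quantifier or choice form a set definable in the expanded field with parameters from $\mathbb K$. If this set is nonempty, it meets $\mathbb K$.
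- The same holds for the durations witnessing $\langle\mathcal D\,\&\,\chi\rangle\psi$.
- Agent quantifiers, agent choices, and assignments are unchanged. Tests, unions, and compositions follow by induction.
- In both semantics, $[\beta^*]\psi$ is the conjunction of the simple formulas $[\beta]^N\psi$.

Consequently, the oracle holds throughout $\mathcal C$ in the restricted semantics.

*The rules preserve restricted truth throughout $\mathcal C$.* Assignments and the regular program operations have their usual meaning. All terms have real values in $\mathbb K$, and $\mathbb K$ is Archimedean. So the argument of Lemma 1 applies to all rules of groups 2 and 3 that do not inspect an evolution domain.

The rules that do inspect one are the solution rules and differential cuts. In a solution rule, the condition that the domain holds up to time $t$ is simple. It therefore has its standard meaning for every $t\in\mathbb K$. In a differential cut, $[\mathcal D\,\&\,\chi]\psi$ is simple because $\psi$ is first-order. Where it holds, adding $\psi$ to the domain changes no transition. These rules are thus sound as well.

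Finally, take the state in $\mathcal C$ that stores $\mathcal R_\xi$ and has $n=0$. The relay program has no real choices or evolutions, so $\mathit{Safe}(p)$ still means $p\ge\xi$. Restricted truth of (2) would give $r\in\mathbb K$ such that

$$\xi\le p\iff r\le p\qquad\text{for all }p\in\mathbb K.$$

Since $\mathbb Q\subseteq\mathbb K$, this forces $r=\xi$, a contradiction. ∎

### B.3 No Repair by Axioms

Let $\mathrm{Th}$ be the first-order theory of $\mathfrak R=(\mathbb R,+,\cdot,<,\mathbb N)$. This structure definably codes finite and countable sequences of reals by single reals. Let $P$ be the set of sentences $\vartheta(X)$, with one additional unary predicate, that are true in $(\mathfrak R,X)$ for every $X\subseteq[0,1]$. We need the following standard consequence of Tarski's truth definition.

**Lemma 2.** *$P$ is not recursively enumerable in $\mathrm{Th}$.*

*Proof.* Code pairs of a formula and a finite assignment by elements of $[0,1]$. Tarski's clauses give one sentence $\mathit{Tr}(X)$ whose unique solution is the satisfaction relation of $\mathfrak R$. From this solution, $\mathrm{Th}$ is definable.

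Let $\vartheta_e$ say: if $\mathit{Tr}(X)$, then machine $e$ does not halt on input $e$ with the oracle so defined from $X$. Then $\vartheta_e\in P$ exactly if $e$ lies outside the Turing jump of $\mathrm{Th}$. The complement of the jump is not recursively enumerable in $\mathrm{Th}$ [18]. ∎

**Proof of Theorem 3.** Rename the variables of a sentence $\vartheta(X)$ apart from those of Section 5. Obtain $\phi_\vartheta$ by the replacements

$$\begin{aligned}
r\in\mathbb N&\quad\mapsto\quad\langle k:=0;\ (k:=k+1)^*\rangle\ k=r,\\
X(r)&\quad\mapsto\quad\exists n\ \big((\forall j\ c(j,n)\ne1)\wedge\mathit{Best}(r)\big).
\end{aligned}$$

In every state, the second formula defines a subset of $[0,1]$ that depends only on $c$ and $b$. Hence $\vartheta\in P$ implies that $\phi_\vartheta$ is valid.

Conversely, let $X\subseteq[0,1]$. Form the disjoint union of the rays $\mathcal R_\xi$, $\xi\in X$, and one directed two-way infinite path. In a tabular state storing this network, the second formula defines exactly $X$. So if $\phi_\vartheta$ holds in all tabular states, then $\vartheta\in P$.

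Let $O$ be the set of simple formulas true in all countable states. It has three properties.

1. It contains every valid simple formula.
2. It is computable from $\mathrm{Th}$. Translate a formula as in Step 1 of Lemma 3 below, with domain $\mathbb N$. Code functions and families by reals, and quantify over all codes of states.
3. Its members hold in all tabular states. Indeed, let $\psi\in O$, and let a state match $(T,\boldsymbol a)$ over $\mathcal G$ on $\mathsf E$ and the symbols of $\psi$. Take a countable elementary subnetwork containing $\boldsymbol a$. The same table describes a countable state over it, and $\boldsymbol a$ keeps its types. Theorem 1(b) transfers the truth of $\psi$.

Suppose that the given rules were complete. If $\vartheta\in P$, then $\phi_\vartheta$ is derivable from $O$ by property 1.

Conversely, the tabular states over each network form a closed set. Since the rules are state-based, property 3 shows that everything derivable from $O$ holds in all tabular states. Therefore

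$$P=\{\vartheta:\phi_\vartheta\text{ is derivable from }O\}.$$

By property 2, this set is recursively enumerable in $\mathrm{Th}$, contradicting Lemma 2. ∎

## C Proofs of Soundness and Completeness

### C.1 Expressibility with Names

In this appendix, either $\Gamma=\Gamma_1$ and domains are infinite, or $\Gamma=\Gamma_0$ and domains are at most countable.

**Lemma 3.** *For each formula $\phi$, one can compute an FOQD formula $\phi^\#$ that is equivalent to $\phi$ wherever $\Gamma$ holds.*

*Proof.* We may assume that $\phi$ is non-temporal.

*Step 1: Translation to a logic with families.* Extend first-order logic by a predicate for $\mathbb N$ and by quantifiers over *families* $u:\mathbb Q\times A^d\to\mathbb R$. An interpretation of the finitely many symbols of $\phi$ is represented by a tuple of real-valued functions, and hence by slices of families. An agent-valued function is represented by the indicator of its graph. First-order formulas can be evaluated in a represented interpretation.

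We define $\rho(\alpha)$ on representations by induction. Assignments, choices, and tests are first-order. Union is disjunction, and composition quantifies over an intermediate interpretation. For $\alpha^*$, quantify over $N\in\mathbb N$ and families whose slices at $0,\dots,N$ form a run.

For $\mathcal D\,\&\,\chi$, quantify over a duration $r$ and families giving all values at rational times in $[0,r]$. Require that each value extends continuously to $[0,r]$. The extension and its derivative are definable by limits. So the equations, the evolution domain, and the endpoint conditions are expressible.

Induction on $\phi$ now gives an equivalent formula of the extended logic. The predicate $\mathbb N$ is definable in FOQD from the zeros of the sine function, using $x'=y,\ y'=-x$ and a clock [13]. It remains to eliminate the family quantifiers.

*Step 2: The case $\Gamma_0$.* A family is determined by the countable set

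$$\{(t,\mathit{id}(e_1),\dots,\mathit{id}(e_d),u(t,\boldsymbol e)):t\in\mathbb Q,\ \boldsymbol e\in A^d\}.$$

Quantify over a real that codes this set. Being such a code, and evaluating it, are first-order over $\mathfrak R$ and $\mathit{id}$.

*Step 3: The case $\Gamma_1$.* For a fresh symbol $g$, consider

$$\mathcal D_g\equiv\forall i\ g(i)'=g(\mathit{next}(i)).$$

Since $\mathit{next}$ is injective, its components are cycles, rays, and two-way infinite chains. Each value of $\mathit{pair}$ is the first vertex of its own ray.

Borel's lemma states that every real sequence is the sequence of derivatives at $0$ of a smooth function [7, Theorem 1.2.6]. On a ray, apply it to the initial values of $g$. Adding a smooth function that vanishes near $0$ makes the value at time $1$ arbitrary. The resulting function and its successive derivatives solve $\mathcal D_g$ on the ray.

On a two-way chain, do the same on a forward ray and integrate to obtain the preceding values. On a cycle, solve the finite linear system. Hence, from any initial $g$, the program $\mathcal D_g$ can reach any prescribed values on the range of $\mathit{pair}$.

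Define $\pi_1(e)=\mathit{pair}(e,e)$ and $\pi_{d+1}(e,\boldsymbol e)=\mathit{pair}(e,\pi_d(\boldsymbol e))$. These maps are injective into the range of $\mathit{pair}$. If $\psi$ reads $g$ only through $g\circ\pi_d$, then $\langle\mathcal D_g\rangle\psi$ acts as an existential quantifier over all functions $A^d\to\mathbb R$.

To quantify over a family, first quantify over a function $A\to\mathbb R$ with range $\mathbb Q$. Then quantify over a function $A^{d+1}\to\mathbb R$ that depends on its first argument only through this surjection. ∎

### C.2 Relative Completeness

The remaining argument follows Harel [6]. Put $\phi^\flat\equiv\Gamma\wedge\phi^\#$. This FOQD formula is equivalent to $\Gamma\wedge\phi$. Derivability now refers to $\mathcal B$ with the FOQD oracle. Both modalities are monotone by K and G.

**Lemma 4.** *Let $\alpha$ write no symbol of $\Gamma$. Let $F,H$ be FOQD formulas such that $F\to\Gamma$ is valid. If $F\to[\alpha]H$ is valid, it is derivable. The same holds for $F\to\langle\alpha\rangle H$.*

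*Proof.* We use induction on $\alpha$. All its subprograms preserve $\Gamma$.

- For a differential equation, the formula belongs to the oracle. For a test or a choice, the corresponding axiom reduces it to an oracle formula.
- For an assignment, the premise of $(:=)$ is a valid FOQD formula.
- For $[\beta\cup\gamma]$, apply the induction hypothesis to both branches. For $\langle\beta\cup\gamma\rangle$, the oracle gives $F\to(\langle\beta\rangle H)^\flat\vee(\langle\gamma\rangle H)^\flat$. Apply the hypothesis to each disjunct.
- For $[\beta;\gamma]$, put $J=([\gamma]H)^\flat$. The hypothesis gives $F\to[\beta]J$ and $J\to[\gamma]H$, and monotonicity combines them. For the diamond, use $J=(\langle\gamma\rangle H)^\flat$.
- For $[\beta^*]$, put $J=([\beta^*]H)^\flat$. The oracle gives $F\to J$ and $J\to H$. The hypothesis gives $J\to[\beta]J$. Apply *ind* and monotonicity.
- For $\langle\beta^*\rangle$, take fresh $v,w$ and put
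  $$\varphi(v)=\big(\langle w:=0;\ (\beta;\ w:=w+1)^*\rangle(w=v\wedge H)\big)^\flat.$$
  The hypothesis gives the premise of *con*. The oracle gives $F\to\exists v\,\varphi(v)$ and $\exists v\,(v\le0\wedge\varphi(v))\to H$. Apply *con* and monotonicity. ∎

**Lemma 5.** *If $\phi$ is valid and shares no symbol with $\Gamma$, then $\Gamma\to\phi$ is derivable.*

*Proof.* The temporal axioms and monotonicity eliminate $\Box$. We show by induction that $\Gamma\to(\psi\leftrightarrow\psi^\#)$ is derivable for each subformula $\psi$ of the result. Atoms and Boolean connectives follow from the oracle and propositional reasoning. Quantifiers are modalities of choices.

Let $\psi=[\alpha]\eta$. The induction hypothesis, G, K, and V give

$$\Gamma\to([\alpha]\eta\leftrightarrow[\alpha]\eta^\#).$$

Lemma 4 gives

$$\Gamma\wedge\psi^\#\to[\alpha]\eta^\#\qquad\text{and}\qquad\Gamma\wedge\neg\psi^\#\to\langle\alpha\rangle\neg\eta^\#.$$

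Together they prove the claim for $\psi$. Finally, $\Gamma\to\phi^\#$ is an oracle formula. ∎

**Proof of Theorem 4.** The calculus $\mathcal B$ is sound by Lemma 1.

Every countable domain has an injection into $\mathbb R$. Every infinite domain $A$ can be identified with $A\times A\times\mathbb N$, using the axiom of choice. Then $\mathit{pair}(a,b)=(a,b,0)$ and $\mathit{next}(a,b,N)=(a,b,N+1)$ satisfy $\Gamma_1$. Thus $\Gamma$ can be made true by changing only symbols absent from $\phi$, and the naming rule is sound.

For completeness, rename $\phi$ apart from $\Gamma$, apply Lemma 5 and the naming rule, and rename back. ∎

### C.3 Finite Domains

**Proof of Theorem 5.** (a) Consider the interpretations tabular over an infinite network with no relations. A tuple $\boldsymbol a$ has the same $q'$-type there as in every finite subset containing $\boldsymbol a$ and more than $q'$ further agents. By Theorem 1(b), these interpretations satisfy all simple formulas valid over finite domains. By Theorem 1(a) and Lemma 1, they satisfy everything that $\mathcal B$ derives from those formulas. But $z$ has finite range in each of them, so (4) is false.

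(b) Formula (4) is valid, so every complete extension derives it. Conversely, use $z$ as $\mathit{id}$. Then (4) has the form $\langle\beta\rangle\Diamond\Gamma_0$. Let $\phi$ be valid, and rename it apart from (4). Lemma 5 gives $\neg\phi\to\neg\Gamma_0$.

No subprogram $\gamma$ of $\beta$ writes a symbol of $\phi$. By V, K, and G, a derivation of $\neg\phi\to\psi$ therefore yields one of $\neg\phi\to[\gamma]\psi$. The temporal axioms express $[\beta]\Box\neg\Gamma_0$ in terms of $\neg\Gamma_0$ using only conjunctions and such boxes. Hence $\neg\phi\to[\beta]\Box\neg\Gamma_0$ is derivable. Together with (4), this yields $\phi$.

(c) Choose the symbols of $\beta$ and $\Gamma_0$ fresh for $\phi$. Over a finite domain, $\beta$ can establish $\Gamma_0$ and does not affect $\phi$. So $\phi$ is equivalent to $\langle\beta\rangle(\Gamma_0\wedge\phi^\#)$. The only differential equations in $\phi^\#$ are those that define $\mathbb N$. Replace that definition by the counting loop of Appendix B.3, with a fresh counter. ∎
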